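# SUFFICIENT CONDITIONS FOR STRONG LOCAL MINIMA IN ORLICZ–SOBOLEV SPACES WITHOUT THE Δ₂-CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local minima of $J(f)=\int_\Omega F(x,\nabla f)\,dx+\int_\Omega v(x,u,f)\,dx$, where the vector-valued control $f$ has prescribed boundary values and $u$ solves a linear elliptic Dirichlet problem with right-hand side $f$. Up to constants, $F$ lies between $M(|\xi|)$ and $(1+M(|\xi|))^\gamma$, with $1\le\gamma<n/(n-1)$, and it is uniformly continuous in $x$ relative to its size. The superlinear Young function $M$ is arbitrary: it may grow at any rate, or take the value $+\infty$.

We prove that a $C^1$ critical point, near whose gradient $F$ is $C^2$, is a strict strong local minimum if the second variation is positive and $F$ is strongly quasiconvex along it. Quasiconvexity is tested in the class of the competitors, Lipschitz or Sobolev. Integral constraints are allowed. If $M$ is an N-function with $M(t)\ge t^p$ for large $t$, $p>n$, and the negative part of $v$ has at most $M$-growth, the minimum is local for the Orlicz norm. In that case, without constraints, the conditions are also necessary for the growth estimate that we obtain.

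The main tool is an extension operator on spheres which loses no constant inside the argument of $M$. It also gives a lower semicontinuity theorem under the same growth conditions.

*AMS Subject Classification:* 49K20, 49K27, 49J45, 46E30.

## 1. Preliminaries

**1.1. Young functions.** Throughout, $n\ge2$, $N\ge1$, and $\Omega\subset\mathbf R^n$ is a smooth bounded domain. Vectors and matrices carry the Euclidean norm. We write $B_r=B(0,r)$ and $S=\partial B_1$, and $\langle k\rangle_D$ is the mean value of $k$ over $D$.

A *Young function* is a convex, lower semicontinuous function $M:[0,\infty)\to[0,\infty]$ which is finite near $0$ and satisfies $M(0)=0$ and $M(t)/t\to\infty$ as $t\to\infty$. We put $\rho_M=\sup\{t:M(t)<\infty\}$. Every N-function is a Young function with $\rho_M=\infty$; its Orlicz norm is denoted by $\|\cdot\|_M$ (see [14]). We never assume the $\Delta_2$-condition $M(2t)\le CM(t)$.

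Let $V(t)=t^2$ for $0\le t\le1$ and $V(t)=2t-1$ for $t\ge1$. This function is convex and $2$-Lipschitz, with $V(t)\ge\min(t,t^2)$ and $V(s+t)\le2V(s)+2V(t)$. For $0<\rho<\rho_M$ and $A,\xi\in\mathbf R^{N\times n}$ we put

$$M_\rho=(M-M(\rho))^+,\qquad e_A(\xi)=V(|\xi-A|)+M_\rho(|\xi|).$$

**1.2. Integrands and quasiconvexity.** Let $F:\overline\Omega\times\mathbf R^{N\times n}\to(-\infty,\infty]$ be a Borel function. We use the following conditions, in which $a,b>0$, $1\le\gamma<n/(n-1)$, and $\varpi$ is nondecreasing with $\varpi(0+)=0$.

**(F1)** $aM(|\xi|)-b\le F(x,\xi)\le b\,(1+M(|\xi|))^\gamma$.

**(F2)** $F(x,\xi)\le F(y,\xi)+\varpi(|x-y|)\,(1+b+F(y,\xi))$.

**(F3)** A map $\hat f\in C^1(\overline\Omega;\mathbf R^N)$ with $\max|\nabla\hat f|<\rho_M$ is given, and $F,F_\xi,F_{\xi\xi}$ exist and are continuous in a neighbourhood of the graph of $\nabla\hat f$.

Condition (F2) holds automatically if $F$ does not depend on $x$. Away from the graph of $\nabla\hat f$, no continuity in $\xi$ is required.

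The letter $X$ stands for either $W^{1,\infty}$ or $W^{1,1}$, and $X_0=X\cap W_0^{1,1}$. All results hold for both choices unless we say otherwise. As in [4], $F(x,\cdot)$ is *$X$-quasiconvex at $A$*, where $|A|<\rho_M$, if

$$\int_B\big[F(x,A+\nabla\psi(z))-F(x,A)\big]\,dz\ge0\quad\text{for all balls }B\text{ and all }\psi\in X_0(B;\mathbf R^N).$$

We call $F$ *strongly $X$-quasiconvex along $\hat f$* if, for some $\kappa>0$ and every $x\in\Omega$, the function

$$F^\kappa(x,\xi)=F(x,\xi)-\kappa V(|\xi-\nabla\hat f(x)|)$$

is $X$-quasiconvex at $\nabla\hat f(x)$. Since $V$ is Lipschitz and $M$ is superlinear, $F^\kappa$ inherits (F1)–(F3) from $F$, with other $a,b,\varpi$.

Under natural growth the two notions of quasiconvexity agree, so Morrey's classical condition is enough.

LEMMA 1.1. *Let (F1) hold with $\gamma=1$ and $M$ finite, and let $F(x,\cdot)$ be continuous. Then $W^{1,\infty}$-quasiconvexity at $A$ implies $W^{1,1}$-quasiconvexity at $A$.*

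*Proof.* We may assume $\int_B M(|A+\nabla\psi|)<\infty$. Extend $\psi$ by zero and test with its mollifications $\psi_\varepsilon$ on a larger ball. By Jensen's inequality, $M(|A+\nabla\psi_\varepsilon|)$ is at most the mollification of $M(|A+\nabla\psi|)$, which converges in $L^1$. Hence $F(x,A+\nabla\psi_\varepsilon)$ is equi-integrable, and we can pass to the limit. ∎

Under (F3) we fix $\max|\nabla\hat f|<\rho_0<\rho<\rho_M$ and put

$$\mathcal E(f)=\int_\Omega e_{\nabla\hat f(x)}(\nabla f(x))\,dx.$$

The Weierstrass excess function is

$$w(x,\xi)=F(x,\xi)-F(x,A)-F_\xi(x,A)\cdot(\xi-A),\qquad A=\nabla\hat f(x).$$

If (F1) also holds, then

$$a\,e_A(\xi)-C_1V(|\xi-A|)\le w(x,\xi)\le C_1\big(e_A(\xi)+e_A(\xi)^\gamma\big).\tag{1.1}$$

For $\xi$ near $A$ this is Taylor's formula. For the other $\xi$ we have $V(|\xi-A|)\ge c(1+|\xi|)$, and (1.1) follows from (F1).

**1.3. The optimization problem.** Let $\mathcal A$ be a second order uniformly elliptic operator with smooth coefficients whose Dirichlet problem is uniquely solvable. The state $u=Rf$ solves, componentwise,

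$$\mathcal Au=f\ \text{ in }\Omega,\qquad u|_{\partial\Omega}=0.$$

By the classical elliptic estimates, $R$ is bounded on $L^q$ for $1<q<\infty$, and from $L^q$ to $L^\infty$ for $q>n$.

A control is *admissible* if $f\in\hat f+X_0(\Omega;\mathbf R^N)$ and $\int_\Omega M(|\nabla f|)<\infty$. For $X=W^{1,1}$, this includes every element of $\hat f+W_0^1L_M^*(\Omega)$ at which $\int_\Omega F(x,\nabla f)$ is finite. Put

$$J_k(f)=\int_\Omega F_k(x,\nabla f)\,dx+G_k(f),\qquad G_k(f)=\int_\Omega v_k(x,Rf,f)\,dx,\qquad 0\le k\le s.$$

The problem is

$$J_0(f)\to\min,\qquad J_k(f)\le0\ \ (1\le k\le s_1),\qquad J_k(f)=0\ \ (s_1<k\le s).\tag{1.2}$$

We make the following standing assumptions on (1.2).

- Each $v_k$ is continuous on $\overline\Omega\times\mathbf R^N\times\mathbf R^N$, together with its first and second derivatives in $(u,f)$. Unless $v_k=0$, we evaluate $G_k$ only at bounded controls.
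- Each $F_k$ is a real Borel function on $\overline\Omega\times\{M(|\xi|)<\infty\}$ and satisfies (F3).
- $F_k\ge-b(1+M(|\xi|))$ for $k\le s_1$, and $|F_k|\le b(1+M(|\xi|))$ for $k>s_1$.

We denote the first and second variations at $\hat f$ by $J_k'$ and $J_k''$. Thus

$$J_k'h=\int_\Omega (F_k)_\xi(x,\nabla\hat f)\cdot\nabla h\,dx+G_k'h,\qquad J_k''(h,h)=\int_\Omega (F_k)_{\xi\xi}(x,\nabla\hat f)(\nabla h,\nabla h)\,dx+G_k''(h,h).$$

The functional $J_k'$ is continuous on $W_0^{1,1}\subset L^{n/(n-1)}$, and $G_k''$ is continuous on $L^2\times L^2$. Taylor's formula gives

$$G_k(\hat f+h)=G_k(\hat f)+G_k'h+\tfrac12G_k''(h,h)+o(\|h\|_{L^2}^2)\quad\text{as }\|h\|_\infty\to0.\tag{1.3}$$

**1.4. Earlier results.** Lahrech and Addou [16] consider (1.2) with $N=1$, $F_k=c_k|\xi|^2$, and an N-function satisfying $M(t)\ge t^p$ for large $t$, $p>n$. They use Sukhinin's Taylor mappings [18] to obtain minima that are local for $\|\cdot\|_M$. They require the second variation to dominate the squared norm of $W^1L_M^*$, which is impossible for $n\ge2$ (Remark 1). We put the growth $M$ into the integrand instead, and ask only for positivity of the second variation.

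This leads to the Weierstrass problem for multiple integrals. Ball [3] conjectured that quasiconvexity and a positive second variation are sufficient for a strong local minimum. Grabovsky and Mengesha [12] proved this for integrands of $p$-growth; see [5, 6] for another proof and for extensions. These works also allow a free part of the boundary, which we do not treat.

Without growth conditions, sufficiency is known among competitors with a prescribed Lipschitz bound ([11], [19, Corollary 5.10]). The regularity of strong local minimizers under Orlicz growth is studied in [13]. We know of no earlier quasiconvexity-based sufficiency theorem for general non-doubling growth.

For $M(t)=t^p$, lower semicontinuity in the range $\gamma<n/(n-1)$ is due to Fonseca and Malý [9]. For $\gamma=1$, related results are in [8] for N-functions, and in [2] for convex growth under a radial semicontinuity hypothesis.

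The usual proofs freeze $\nabla\hat f$ and cut off the variation. This shifts large gradients, or multiplies them by a constant. Neither is possible here: for $M(t)=\exp(\exp t^2)-e$, no power of $M(t)$ bounds $M(t+\varepsilon)$. We therefore leave the competitor unchanged inside each ball and extend it outwards.

Averaging at a radius proportional to the distance from the sphere is the idea of [9]. What we add is an operator of this type with no loss inside $M$ (Lemma 1.2), and a correction that makes it exact on affine maps (Lemma 1.3). The separation of a variation into oscillating and concentrating parts follows [10, 12, 15].

**1.5. Extension from a sphere.** Fix a smooth radial probability density $\eta$ supported in $B_{1/2}$. For $\varphi\in L^1(S)$, $\omega\in S$ and $0<t<1$, put

$$T\varphi((1+t)\omega)=\int\varphi\Big(\frac{\omega+ty}{|\omega+ty|}\Big)\eta(y)\,dy.$$

This is an integral operator on $S$, with kernel $\int_0^\infty t^{-n}\eta((r\omega'-\omega)/t)\,r^{n-1}dr$. The kernel vanishes for $|\omega'-\omega|>t$. It is at most $Ct^{1-n}$, and its derivatives in $(t,\omega)$ are at most $Ct^{-n}$. Hence $T\varphi$ is smooth, and at the point $(1+t)\omega$ we have

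$$|T\varphi|\le Ct^{1-n}\int_{|\omega'-\omega|\le t}|\varphi|,\qquad|\nabla T\varphi|\le Ct^{-n}\|\varphi\|_{L^1(S)}.\tag{1.4}$$

In particular $\|T\varphi((1+t)\,\cdot)\|_{L^1(S)}\le C\|\varphi\|_{L^1(S)}$, and $T\varphi((1+t)\,\cdot)\to\varphi$ in $L^1(S)$ as $t\to0$. We write $D\varphi$ for the tangential gradient and $\Pi=I-\omega\otimes\omega$.

LEMMA 1.2. *Let $\Phi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $\Phi(0)=0$. For every $\varphi\in W^{1,1}(S;\mathbf R^N)$,*

$$\Phi(|\nabla T\varphi|)\le2\,T\big(\Phi(|D\varphi|)\big)\quad\text{in }B_2\setminus\overline B_1.$$

*Proof.* Put $z=\omega+ty$. The chain rule for smooth $\varphi$, followed by approximation, gives

$$\nabla T\varphi((1+t)\omega)=\int\frac1{|z|}D\varphi\Big(\frac z{|z|}\Big)\Big(\frac{\Pi}{1+t}+y\otimes\omega\Big)\eta(y)\,dy.$$

Take the scalar product with a unit matrix $Z$ which realizes the norm of the left side. Since $|z|\ge1-t/2$, we get

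$$|\nabla T\varphi|\le\int\Big|D\varphi\Big(\frac z{|z|}\Big)\Big|\,\nu(y)\eta(y)\,dy,\qquad\nu(y)=\frac1{1-t/2}\Big|\frac{Z\Pi}{1+t}+Z\omega\otimes y\Big|.$$

Now $(1+t)(1-t/2)\ge1$ and $|y|\le\frac12\le1-t/2$. Therefore $\nu\le|Z\Pi|+|Z\omega|\le2$. The mixed term in $\nu^2$ is linear in $y$ and integrates to zero, so

$$\int\nu^2\eta\,dy\le|Z\Pi|^2+|Z\omega|^2=1.$$

Thus the measure $\nu\eta\,dy$ has mass at most one. Apply Jensen's inequality to it, using $\Phi(0)=0$, and then use $\nu\le2$. ∎

Taking $\Phi(t)=t$, we see that $T\varphi\in W^{1,1}$ has trace $\varphi$ on $S$, and that $T\varphi$ is Lipschitz if $\varphi$ is. From now on,

$$\theta=1-(n-1)(\gamma-1)\in(0,1].$$

LEMMA 1.3. *Let $0<\rho_0<\rho<\rho_M$. There are $c_0,C>0$ with the following property. Let $|A|\le\rho_0$ and $0<d\le\frac14$. Let $\psi\in X(B_1;\mathbf R^N)$ have a trace $\varphi\in W^{1,1}(S)$ such that*

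$$\|\varphi\|_{L^1(S)}\le c_0d^n,\qquad E:=\int_S\big[V(|D\varphi|)+M_\rho(|A\Pi+D\varphi|)\big]<\infty.$$

*Then $\psi$ has an extension in $X_0(B_2)$ which vanishes outside $B_{1+2d}$ and satisfies*

$$\int_{B_2\setminus B_1}\big[e_A(A+\nabla\psi)+e_A(A+\nabla\psi)^\gamma\big]\le C\big(dE+d^\theta E^\gamma+d^{-2n}\|\varphi\|_{L^1(S)}^2\big).\tag{1.5}$$

*Proof.* Let $q$ be the integrand of $E$. We choose $\sigma\in(0,1)$ below, depending only on $n,\rho_0,\rho$. We then take $c_0$ such that $Cc_0\le\sigma^{n+1}$, with $C$ from (1.4).

Let $\Sigma$ be the set of $(\omega,t)\in S\times(0,1)$ with $|\nabla T\varphi((1+t)\omega)|>\sigma$. By (1.4), $t<\sigma d$ on $\Sigma$. Define

$$H(\omega)=\sup_{(\omega',t)\in\Sigma}\big(t-\sigma|\omega-\omega'|\big)^+,$$

with $H=0$ if $\Sigma$ is empty. Then $H$ is $\sigma$-Lipschitz, $0\le H\le\sigma d$, and $|\nabla T\varphi|\le\sigma$ where $t>H(\omega)$.

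If $(\omega',t)\in\Sigma$, Lemma 1.2 with $\Phi=V$ and (1.4) give

$$\sigma^2t^{n-1}\le C\int_{|\omega-\omega'|\le t}q.$$

The set $\{H>0\}$ is the union of the corresponding caps $|\omega-\omega'|<t/\sigma$. By Vitali's covering lemma,

$$|\{H>0\}|\le C(\sigma)E.\tag{1.6}$$

Let $\ell(\omega)=A\omega$. By radial symmetry, $T\ell((1+t)\omega)=m(t)A\omega$, where $m$ is smooth on $[0,1]$, does not depend on $A$, and has $m(0)=1$. Put $\beta(t)=1+t-m(t)$, so that $\beta(0)=0$. Let $\chi$ equal $1$ on $[0,d]$, vanish on $[2d,1]$, and be affine in between. Define

$$\psi((1+t)\omega)=\chi(t)\Big[T\varphi((1+t)\omega)-\beta\big(\min(t,H(\omega))\big)A\omega\Big].$$

The second term is Lipschitz and vanishes on $S$. So the extension belongs to $X_0(B_2)$ and has the required support. We estimate it in two regions.

*The region $t<H(\omega)$.* Here $Ax+\psi(x)=T(\ell+\varphi)(x)$. Lemma 1.2 with $\Phi=M_\rho$ gives $M_\rho(|A+\nabla\psi|)\le2Tq$. Moreover,

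$$V(|\nabla\psi|)\le2V(|\nabla T\varphi|)+C\le4Tq+C.$$

So the integrand in (1.5) is at most $C(1+(Tq)^\gamma)$. By (1.4) and (1.6), its integral over this region is at most

$$Cd\,|\{H>0\}|+C\int_0^d(t^{1-n}E)^{\gamma-1}E\,dt\le C(dE+d^\theta E^\gamma).$$

*The region $H(\omega)<t<2d$.* Since $|DH|+H/d\le2\sigma\mathbf 1_{\{H>0\}}$ almost everywhere, (1.4) gives

$$|\nabla\psi|\le|\nabla T\varphi|+C'\sigma\mathbf 1_{\{H>0\}}+Cd^{-n}\|\varphi\|_{L^1(S)}\le(C'+2)\sigma,$$

where $C'$ does not depend on $\sigma$. Choose $\sigma$ so that $(C'+2)\sigma\le\min(1,\rho-\rho_0)$. Then $e_A(A+\nabla\psi)=|\nabla\psi|^2\le1$ in this region, and $|\nabla T\varphi|^2=V(|\nabla T\varphi|)\le2Tq$. Using (1.6) again, the integral over this region is at most $C(dE+d^{-2n}\|\varphi\|_{L^1(S)}^2)$. ∎

The next lemma lets us add up estimates on balls of varying radius.

LEMMA 1.4. *Let $r:\mathbf R^n\to[0,\infty)$ be bounded and $\sigma$-Lipschitz, with $0\le\sigma\le\frac12$, and let $U=\{r>0\}$. For Borel functions $k\ge0$ and $|z|\le1$,*

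$$(1-\sigma)\int_Uk(x+r(x)z)\,dx\le\int_Uk\,dx\le(1+\sigma)\int_Uk(x+r(x)z)\,dx.\tag{1.7}$$

*If $f\in W^{1,1}_{\rm loc}$, then for almost every $x\in U$ the trace of $f$ on $\partial B(x,r(x))$ is its restriction, belongs to $W^{1,1}$, and has tangential gradient $\nabla f\,\Pi$.*

*Proof.* The map $x\mapsto x+r(x)z$ is a bi-Lipschitz bijection of $\mathbf R^n$. It fixes every point outside $U$, so it maps $U$ onto $U$. Its Jacobian is $1+z\cdot\nabla r$, which proves (1.7).

By (1.7) with $z\in S$, a subsequence of the mollifications of $f$ converges, together with the gradients, in $L^1(\partial B(x,r(x)))$ for almost every $x\in U$. This gives the second assertion. ∎

Finally, we recall the Lipschitz truncation with zero boundary values (see [1, 7]), combined with the weak type estimate for the maximal function.

LEMMA 1.5. *There is $C=C(\Omega,N)$ such that, for $h\in W_0^{1,1}(\Omega;\mathbf R^N)$ and $\tau>0$, some Lipschitz map $g$ vanishing on $\partial\Omega$ satisfies*

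$$\|\nabla g\|_\infty\le C\tau,\qquad|\{g\ne h\}|\le\frac C\tau\int_{\{|\nabla h|>\tau/2\}}|\nabla h|\,dx.$$

## 2. Sufficient conditions of local minimum for integrands of arbitrary Orlicz growth

We first prove two lower estimates, of order zero and of order two. We then apply them to problem (1.2).

THEOREM 2.1. *Assume (F1) and (F2). Let $f\in W^{1,1}(\Omega;\mathbf R^N)$. Suppose that, for almost every $x$, $|\nabla f(x)|<\rho_M$ and $F(x,\cdot)$ is $X$-quasiconvex at $\nabla f(x)$. If $f_j\in X(\Omega;\mathbf R^N)$ and $f_j\to f$ in $L^1$, then*

$$\int_\Omega F(x,\nabla f)\,dx\le\liminf_{j\to\infty}\int_\Omega F(x,\nabla f_j)\,dx.$$

*Proof.* After adding $1+b$ to $F$, we have $F\ge1$ and $F(x,\xi)\le(1+\varpi(|x-y|))F(y,\xi)$. We may assume that the lower limit is a finite limit. Then $\int_\Omega M(|\nabla f_j|)$ is bounded.

Choose $r_j\to0$ with $\|f_j-f\|_{L^1}/r_j\to0$, and fix $\Omega'\Subset\Omega$. For $x\in\Omega'$ put $A=\nabla f(x)$ and

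$$\psi_{j,x}(z)=\frac{f_j(x+r_jz)-f(x)}{r_j}-Az.$$

The difference quotients of $f$ converge in $L^1(\Omega')$, so $\int_{\Omega'}\|\psi_{j,x}\|_{L^1(S)}\,dx\to0$. Along a subsequence, $\|\psi_{j,x}\|_{L^1(S)}\to0$ for almost every $x$. Put

$$P_j(x)=\langle F(\cdot,\nabla f_j)\rangle_{B(x,r_j)},\qquad Q_j(x)=\langle M(|\nabla f_j|)\rangle_{\partial B(x,r_j)}.$$

Fix $\varepsilon>0$. We claim that, for almost every $x\in\Omega'$,

$$\liminf_j\big(P_j(x)+\varepsilon Q_j(x)\big)\ge F(x,A).\tag{2.1}$$

Suppose that the left side is finite, and take a subsequence which realizes it. Choose $|A|<\rho_0<\rho<\rho_M$. Since $Q_j(x)$ is bounded, Lemma 1.4 shows that the quantity $E$ of Lemma 1.3 stays bounded for $\psi_{j,x}$. For fixed $d$ and large $j$, extend $\psi_{j,x}$ by that lemma. Quasiconvexity on $B_{1+2d}$ and the bound $F\le C(1+e_A^\gamma)$ give

$$F(x,A)\le(1+\varpi(r_j))P_j(x)+C_x\big(d^\theta+d^{-2n}\|\psi_{j,x}\|_{L^1(S)}^2\big),$$

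with $C_x$ independent of $j$ and $d$. Letting $j\to\infty$ and then $d\to0$ proves (2.1).

By Fatou's lemma and Fubini's theorem,

$$\int_{\Omega'}F(x,\nabla f)\le\lim_j\int_\Omega F(x,\nabla f_j)+C\varepsilon.$$

Let $\varepsilon\to0$ and $\Omega'\uparrow\Omega$. ∎

THEOREM 2.2. *Assume (F1)–(F3), and let $F(x,\cdot)$ be $X$-quasiconvex at $\nabla\hat f(x)$ for every $x\in\Omega$. Let $f_j=\hat f+h_j$ be admissible, with $\alpha_j:=\mathcal E(f_j)^{1/2}>0$ and $\alpha_j\to0$. Then, along a subsequence, $h_j/\alpha_j$ converges weakly in $W^{1,1}$ to some $\zeta\in W_0^{1,2}$, and*

$$\liminf_j\frac1{\alpha_j^2}\int_\Omega w(x,\nabla f_j)\,dx\ge\frac12\int_\Omega F_{\xi\xi}(x,\nabla\hat f)(\nabla\zeta,\nabla\zeta)\,dx.\tag{2.2}$$

*If $\|h_j\|_\infty\le1$, then also $h_j/\alpha_j\to\zeta$ in $L^2$.*

*Proof.* Extend $\hat f$ to a compactly supported $C^1$ map on $\mathbf R^n$. Extend by zero the functions

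$$h_j,\qquad e_j=e_{\nabla\hat f}(\nabla f_j),\qquad V_j=V(|\nabla h_j|),\qquad w_j=w(\cdot,\nabla f_j).$$

Thus $\int V_j\le\int e_j=\alpha_j^2$, and $w_j+C_1V_j\ge0$ by (1.1). Enlarge $\varpi$ so that it is also a modulus of continuity of $\nabla\hat f$, $F(\cdot,\nabla\hat f)$ and $F_\xi(\cdot,\nabla\hat f)$. Put

$$\bar r_j=(\alpha_j/|B_1|)^{1/n},\qquad\varpi_j=\varpi(2\bar r_j).$$

*Step 1: a level which carries no energy.* Let $\mu_j$ be the image of the measure $\alpha_j^{-2}V_j\,dx$ under $|\nabla h_j|$. Along a subsequence, $\mu_j$ converges weakly to a measure $\mu$ on $[0,\infty]$.

Choose $\delta_j\to0$ so slowly that $\liminf\mu_j([0,\delta_j))\ge\mu(\{0\})$. Every sequence $t_j\to0$ satisfies $\limsup\mu_j([0,t_j])\le\mu(\{0\})$. Hence $\mu_j([\delta_j,t_j])\to0$ whenever $\delta_j\le t_j\to0$.

Now choose $\tau_j\to0$ so slowly that

$$\delta_j/\tau_j\to0,\qquad\alpha_j\le\tau_j^2,\qquad\varpi_j/\tau_j^2\to0.$$

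Fix $\varepsilon>0$. Where $\varepsilon\tau_j<|\nabla h_j|\le\sqrt{\tau_j}$ we have $\tau_j|\nabla h_j|\le V_j/\varepsilon$. Where $|\nabla h_j|>\sqrt{\tau_j}$ we have $\tau_j|\nabla h_j|\le\sqrt{\tau_j}\,V_j$. Therefore

$$\tau_j\int_{\{|\nabla h_j|>\varepsilon\tau_j\}}|\nabla h_j|=o(\alpha_j^2)\quad\text{for every }\varepsilon>0.\tag{2.3}$$

*Step 2: the limit $\zeta$.* Let $g_j$ be the truncation of $h_j$ at level $\tau_j$ given by Lemma 1.5, and let $D_j=\{g_j\ne h_j\}$. By (2.3),

$$\tau_j^2|D_j|=o(\alpha_j^2).\tag{2.4}$$

Since $\nabla g_j=\nabla h_j$ almost everywhere outside $D_j$, it follows that

$$\int|\nabla g_j|^2\le\alpha_j^2+o(\alpha_j^2),\qquad\int|\nabla h_j-\nabla g_j|=o(\alpha_j^2/\tau_j)=o(\alpha_j).$$

So, along a subsequence, $g_j/\alpha_j\rightharpoonup\zeta$ in $W_0^{1,2}$ and $h_j/\alpha_j\rightharpoonup\zeta$ in $W^{1,1}$.

Suppose that $\|h_j\|_\infty\le1$. Then $\phi=h_j-g_j$ satisfies $|\phi|\le2$ for large $j$. Hölder's inequality and the Sobolev inequality for $|\phi|^2$ give

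$$\int|\phi|^2\le C|D_j|^{1/n}\int|\phi||\nabla\phi|\le C|D_j|^{1/n}\int\big(|\phi|^2+V(|\nabla\phi|)\big).$$

Here $|D_j|\to0$ and $\int V(|\nabla\phi|)\le C\alpha_j^2$. Hence $\|\phi\|_{L^2}=o(\alpha_j)$, and $h_j/\alpha_j\to\zeta$ in $L^2$.

*Step 3: a slowly varying radius.* Fix $0<\sigma\le\frac12$. Call a ball $B(y,t)$ *heavy* if $\langle e_j\rangle_{B(y,t)}>\tau_j^2$. A heavy ball has $t\le\bar r_j$. Put

$$r_j(x)=\sup\big\{(t-\sigma|x-y|)^+:B(y,t)\text{ heavy}\big\},\qquad U_j=\{r_j>0\},$$

with $r_j=0$ if there is no heavy ball. The function $r_j$ is $\sigma$-Lipschitz and at most $\bar r_j$. The set $U_j$ is the union of the balls $B(y,t/\sigma)$ with $B(y,t)$ heavy, so Vitali's lemma gives

$$\tau_j^2|U_j|\le C\sigma^{-n}\alpha_j^2.\tag{2.5}$$

No ball $B(x,t)$ with $t>r_j(x)$ is heavy. Writing $B^x=B(x,r_j(x))$, we obtain

$$\langle e_j\rangle_{B^x}\le\tau_j^2\ \text{ for }x\in U_j,\qquad|\nabla h_j|\le\tau_j\ \text{ a.e. outside }U_j.\tag{2.6}$$

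*Step 4: the integral outside $U_j$.* For every $\varepsilon>0$,

$$\int_{U_j}|\nabla g_j|^2\le C\tau_j^2|D_j|+\varepsilon^2\tau_j^2|U_j|+C\tau_j\int_{\{|\nabla h_j|>\varepsilon\tau_j\}}|\nabla h_j|.$$

By (2.3)–(2.5), the left side is $o(\alpha_j^2)$. Outside $U_j$, (2.6) allows us to apply Taylor's formula to $w_j$, and (2.4) allows us to replace $\nabla h_j$ by $\nabla g_j$. This gives

$$\int_{\Omega\setminus U_j}w_j=\frac12\int_\Omega F_{\xi\xi}(x,\nabla\hat f)(\nabla g_j,\nabla g_j)+o(\alpha_j^2).\tag{2.7}$$

*Step 5: the estimate on one ball.* Fix $L\ge1$, $0<d\le\frac14$ and $\varepsilon>0$. Call $x\in U_j$ *good* if the last assertion of Lemma 1.4 holds for $f_j$ at $x$ and

$$\langle e_j\rangle_{\partial B^x}\le L\tau_j^2,\qquad\langle|\nabla h_j|\rangle_{\partial B^x}\le2\varepsilon\tau_j.$$

We claim that, for large $j$ and every good $x$,

$$\langle w_j\rangle_{B^x}\ge-C\big(d^\theta L^\gamma+d^{-2n}\varepsilon^2\big)\tau_j^2-C\varpi_j.\tag{2.8}$$

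This is trivial if $B^x$ does not meet $\Omega$. Otherwise choose $x_0\in B^x\cap\Omega$, and put $A=\nabla\hat f(x_0)$ and $r=r_j(x)$. Let

$$\psi(z)=r^{-1}f_j(x+rz)-Az-c,$$

where $c\in\mathbf R^N$ is chosen so that the trace $\varphi$ of $\psi$ has mean zero on $S$. Note that $A+\nabla\psi(z)$ is exactly $\nabla f_j(x+rz)$.

On $\overline{B^x}$ we have $|\nabla\hat f-A|\le\varpi_j$, and so $e_A(\nabla f_j)\le e_j+2\varpi_j$ for large $j$. Together with Poincaré's inequality on $S$, this gives

$$E\le CL\tau_j^2,\qquad\|\varphi\|_{L^1(S)}\le C\varepsilon\tau_j.$$

For large $j$ we can therefore extend $\psi$ by Lemma 1.3. Quasiconvexity gives $\int_{B_2}w(x_0,A+\nabla\psi)\ge0$. By (1.1) and (1.5),

$$\langle w(x_0,\nabla f_j)\rangle_{B^x}\ge-C\big(d^\theta L^\gamma+d^{-2n}\varepsilon^2\big)\tau_j^2.$$

By (F2) and the choice of $\varpi$, for $y\in B^x\cap\Omega$,

$$w(x_0,\nabla f_j(y))\le(1+\varpi_j)w_j(y)+C\varpi_j(1+e_j(y)).$$

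The same holds almost everywhere on $B^x\setminus\Omega$, where $w_j=0$ and $|\nabla f_j-A|\le\varpi_j$. Taking means and using (2.6) proves (2.8).

*Step 6: the integral over $U_j$.* By (1.7) and Chebyshev's inequality, the points of $U_j$ which are not good form a set of measure at most

$$\frac{2\alpha_j^2}{L\tau_j^2}+\frac2{\varepsilon\tau_j}\int_{\{|\nabla h_j|>\varepsilon\tau_j\}}|\nabla h_j|=\Big(\frac2L+o(1)\Big)\frac{\alpha_j^2}{\tau_j^2}.$$

At these points $\langle w_j\rangle_{B^x}\ge-C_1\tau_j^2$ by (2.6). With (2.5) and (2.8), we get

$$\liminf_j\frac1{\alpha_j^2}\int_{U_j}\langle w_j\rangle_{B^x}\,dx\ge-C\sigma^{-n}\big(d^\theta L^\gamma+d^{-2n}\varepsilon^2\big)-\frac{2C_1}L.$$

Let $\varepsilon\to0$, then $d\to0$, then $L\to\infty$. This shows that the lower limit is nonnegative.

Apply (1.7) to the nonnegative functions $w_j+C_1V_j$ and $V_j$, and average over $z\in B_1$. We obtain

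$$\int_{U_j}w_j\ge(1-\sigma)\int_{U_j}\langle w_j\rangle_{B^x}\,dx-2\sigma C_1\alpha_j^2\ge-(2\sigma C_1+o(1))\alpha_j^2.\tag{2.9}$$

Quasiconvexity implies that $F_{\xi\xi}(x,\nabla\hat f(x))$ is nonnegative on matrices of rank one. These coefficients are continuous on $\overline\Omega$. By Gårding's inequality, the quadratic form in (2.7) is therefore sequentially weakly lower semicontinuous on $W_0^{1,2}$. Add (2.7) and (2.9), divide by $\alpha_j^2$, and let $j\to\infty$ and then $\sigma\to0$. This proves (2.2). ∎

We now return to problem (1.2). Inactive inequality constraints may be dropped in a sufficient condition, so we assume $J_k(\hat f)=0$ for $1\le k\le s$. For multipliers with $\lambda_0=1$ and $\lambda_1,\dots,\lambda_{s_1}\ge0$, put

$$\mathcal L=\sum_{k=0}^s\lambda_kJ_k,\qquad F=\sum_{k=0}^s\lambda_kF_k,\qquad v=\sum_{k=0}^s\lambda_kv_k,\qquad G=\sum_{k=0}^s\lambda_kG_k,$$

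with $F=+\infty$ where $M(|\xi|)=\infty$. The critical cone is

$$K=\{\zeta\in W_0^{1,2}:\ J_k'\zeta\le0\ \ (0\le k\le s_1),\ \ J_k'\zeta=0\ \ (s_1<k\le s)\}.$$

THEOREM 2.3. *Under the assumptions of 1.3, suppose that there are such multipliers for which*

1. *$F$ satisfies (F1)–(F3) and is strongly $X$-quasiconvex along $\hat f$;*
2. *$\mathcal L'=0$;*
3. *$\mathcal L''(\zeta,\zeta)>0$ for all $\zeta\in K\setminus\{0\}$.*

*Then there are $c,\delta>0$ such that*

$$J_0(f)\ge J_0(\hat f)+c\,\mathcal E(f)\tag{2.10}$$

*for every admissible $f$ which satisfies the constraints and $\|f-\hat f\|\le\delta$. Here $\|\cdot\|$ may be taken to be:*

*(a) the norm of $L^\infty$, for every Young function $M$;*

*(b) the Orlicz norm $\|\cdot\|_M$, if $M$ is an N-function with $M(t)\ge t^p$ for large $t$ and some $p>n$, and $v(x,u,f)\ge-b(1+M(|u|)+M(|f|))$;*

*(c) the norm of $L^1$, for every Young function $M$, if all the $v_k$ vanish.*

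*Proof.* Suppose not. Then there are admissible controls $f_j=\hat f+h_j$ which satisfy the constraints, with $\|h_j\|\to0$ and

$$\mathcal L(f_j)-\mathcal L(\hat f)\le J_0(f_j)-J_0(\hat f)<\alpha_j^2/j,\qquad\alpha_j^2=\mathcal E(f_j)>0.\tag{2.11}$$

We keep the notation $w_j$, $V_j$ of the previous proof.

*Step 1: $\alpha_j\to0$.* The numbers $G(f_j)$ are bounded below. This is clear in cases (a) and (c). In case (b), it follows from $\|Rf_j\|_\infty\le C\|f_j\|_{L^p}\le C$ and

$$\int_\Omega M(|f_j|)\le\frac12\int_\Omega M(2|\hat f|)+\frac12\int_\Omega M(2|h_j|)\le C.$$

Since $\alpha_j^2\le C(1+\int M(|\nabla f_j|))$, conditions (F1) and (2.11) show that $\int M(|\nabla f_j|)$ and $\alpha_j$ are bounded. In case (b), the compact embedding $W^{1,p}\subset C(\overline\Omega)$ now gives $\|h_j\|_\infty\to0$.

In all three cases we therefore have $G(f_j)\to G(\hat f)$, and hence

$$\limsup_j\int_\Omega F(x,\nabla f_j)\le\int_\Omega F(x,\nabla\hat f).$$

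Theorem 2.1, applied to $F^\kappa$, then yields $\int V_j\to0$. Thus $\nabla h_j\to0$ in $L^1$ and $\limsup\int w_j\le0$. By (1.1),

$$a\,\alpha_j^2\le\int w_j+C_1\int V_j,\tag{2.12}$$

so $\alpha_j\to0$.

*Step 2: the limit direction is critical.* Take the subsequence and the map $\zeta$ of Theorem 2.2. In cases (a) and (b) we have $h_j/\alpha_j\to\zeta$ in $L^2$. In case (c) the terms $G_k$ are absent.

As in (1.1), the excess function of $F_k$ is at least $-Ce_A$ for $k\le s_1$, and at most $Ce_A$ in absolute value for $k>s_1$. The constraints, (2.11) and (1.3) therefore give

$$J_k'h_j\le C\alpha_j^2\quad(0\le k\le s_1),\qquad|J_k'h_j|\le C\alpha_j^2\quad(k>s_1).$$

Dividing by $\alpha_j$ and passing to the limit, we find $\zeta\in K$.

*Step 3: the contradiction.* Since $\mathcal L'=0$, (1.3) and (2.11) imply

$$\limsup_j\frac1{\alpha_j^2}\int w_j\le-\frac12G''(\zeta,\zeta).$$

With (2.2), this gives $\mathcal L''(\zeta,\zeta)\le0$. Hence $\zeta=0$ and $\int w_j\le o(\alpha_j^2)$.

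Now apply Theorem 2.2 to $F^\kappa$. Along a further subsequence, $\int(w_j-\kappa V_j)\ge-o(\alpha_j^2)$. So $\int V_j=o(\alpha_j^2)$, and (2.12) gives $a\,\alpha_j^2\le o(\alpha_j^2)$. This is a contradiction. ∎

Without constraints, the conditions are also necessary.

THEOREM 2.4. *Let $s=0$, and let $F=F_0$ satisfy (F1)–(F3). Consider case (b), case (c), or case (a) with $X=W^{1,\infty}$. The following are equivalent.*

*(i) There are $c,\delta>0$ such that (2.10) holds for all admissible $f$ with $\|f-\hat f\|\le\delta$.*

*(ii) $J_0'=0$, $J_0''(\zeta,\zeta)>0$ for all $\zeta\in W_0^{1,2}\setminus\{0\}$, and $F$ is strongly $X$-quasiconvex along $\hat f$.*

*Proof.* Theorem 2.3 shows that (ii) implies (i). Assume (i). For $\zeta\in C_c^\infty$ and small $t$ we have $\mathcal E(\hat f+t\zeta)=t^2\int|\nabla\zeta|^2$. Hence $J_0'\zeta=0$ and $J_0''(\zeta,\zeta)\ge2c\int|\nabla\zeta|^2$. Both relations extend by density.

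Fix $x_0\in\Omega$ and put $A=\nabla\hat f(x_0)$. Let $\psi\in X_0(B_1)$, extended by zero, satisfy $\int_{B_1}F(x_0,A+\nabla\psi)<\infty$. Let $\chi_r$ equal $1$ on $B(x_0,r)$, vanish outside $B(x_0,2r)$, and satisfy $|\nabla\chi_r|\le1/r$. Put

$$h_r(x)=\chi_r(x)\big[\hat f(x_0)+A(x-x_0)-\hat f(x)\big]+r\psi\Big(\frac{x-x_0}r\Big).$$

On $B(x_0,r)$ the gradient of $\hat f+h_r$ is exactly $A+\nabla\psi$. Outside this ball, $\nabla h_r\to0$ uniformly. So $\hat f+h_r$ is admissible for small $r$.

In case (c), $\|h_r\|_{L^1}\to0$. In the other two cases $\psi$ is bounded, so $\|h_r\|_\infty\le Cr$. Choosing $q>1$ close to $1$, we then have

$$|G_0(\hat f+h_r)-G_0(\hat f)|\le C\|h_r\|_{L^q}\le Cr^{1+n/q}=o(r^n).$$

Insert $\hat f+h_r$ in (2.10), divide by $r^n$, and let $r\to0$. By (F2) and (F3),

$$\int_{B_1}\big[F(x_0,A+\nabla\psi)-F(x_0,A)\big]\ge c\int_{B_1}V(|\nabla\psi|).$$

This is strong $X$-quasiconvexity with $\kappa=c$. ∎

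REMARK 1. In [16] the second variation is at most $C(\|h\|_{W^{1,2}}^2+\|h\|_\infty^2)$. It is assumed to dominate $\|h\|_{W^1L_M^*}^2\ge c\|\nabla h\|_{L^p}^2$ on a subspace of finite codimension $m$.

Such a subspace contains a nonzero combination $h$ of any $m+1$ disjoint translates of a smooth bump rescaled to radius $r$. Normalize it by $\|\nabla h\|_{L^p}=1$. Then $\|h\|_{W^{1,2}}\le Cr^{n/2-n/p}$ and $\|h\|_\infty\le Cr^{1-n/p}$. For $p>n\ge2$ both tend to zero with $r$, so the assumption cannot hold. In (2.10) the squared norm is replaced by $\mathcal E$, which is quadratic for small gradients and follows $M$ for large ones.

REMARK 2. For $M(t)=e^t-t-1$, the N-function of the example in [16], condition (F1) allows any growth between $e^{|\xi|}$ and $e^{\gamma|\xi|}$. For an example with infinite values, take

$$F(\xi)=-\log(1-|\xi|^2)+\Phi(\xi)\quad(|\xi|<1),\qquad F(\xi)=+\infty\quad(|\xi|\ge1).$$

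Here $\Phi$ is bounded and $C^2$ in the open unit ball, and satisfies the quasiconvexity inequality for those test maps whose total gradient stays in that ball. Since $-\log(1-|\xi|^2)-|\xi|^2$ is convex, condition 1 of Theorem 2.3 holds along every $C^1$ map with $\max|\nabla\hat f|<1$. The functional is infinite at points of every uniform neighbourhood of $\hat f$, so it has no Taylor expansion in that topology.

REMARK 3. For $n\ge3$, the bound $n/(n-1)$ in Theorem 2.1 cannot be replaced by a larger number for all $M$. Indeed, by Malý's example [17], lower semicontinuity along smooth maps fails for $\varepsilon|\xi|^p+|\det\xi|$ when $1<p<n-1$ and $\varepsilon$ is small, and here $\gamma=n/p$. We do not treat the endpoint $\gamma=n/(n-1)$, and we make no claim that the exponent is optimal in Theorem 2.3.
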